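# The price of Schur product localization: sharp bounds on its distance from Bayesian estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble weather forecasts rely on the Schur product estimator, which multiplies a sample covariance entrywise by a localization matrix. Webber and Morzfeld showed that this estimator is not the posterior mode for a smooth prior, by an argument that needs the ensemble size $n$ to be at least the dimension $d$. We strengthen their theorem and make it quantitative. There are three findings. (i) For a nondiagonal localization matrix, every $n\ge2$ and every prior, the estimator almost surely differs from the posterior mode. The threshold $n=2$ is sharp. (ii) When the localization matrix also has unit diagonal, an explicit modification lowers the risk under Stein's loss at every true covariance. (iii) For nonnegative, rapidly decaying, well-conditioned localization, the smallest Bayes regret over all priors has order $d/n^2$, uniformly in $n$ and $d$. We also find the exact constant for fixed $d$ as $n\to\infty$.

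## 1. Introduction

In this work, we measure how far the standard covariance estimator of numerical weather prediction (NWP) lies from the class of Bayesian estimators. A forecast ensemble has far fewer members than the model has variables, so its sample covariance is dominated by noise. The usual remedy is to damp each entry by a factor that decreases with distance [9, 13]. The result is the Schur product estimator.

Much is known about the accuracy of this procedure. Statisticians have established convergence rates over classes of decaying covariances [2, 6, 8], recently also for data on multidimensional lattices [19]. Other authors optimize the damping factors [15], add shrinkage [16], or place a prior on the localization radius [17]. None of these results compares the estimator with the Bayes estimators of all priors on the covariance matrix.

The closest work is by Webber and Morzfeld [20]. Their Proposition 5.1 says that the Schur product estimator is not the maximum a posteriori (MAP) estimator of a smooth prior. They also construct a "quadratically constrained" (QC) prior, whose MAP estimator approaches a Schur product as the penalty grows. Their impossibility proof varies the sample covariance over the positive definite cone, so it applies when $n\ge d$. It leaves open small ensembles, nonsmooth priors, other posterior summaries, and approximation by a sequence of priors. We know of no later result that settles these cases.

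Our question is therefore: *How close can any prior come to producing the Schur product estimator?*

We first show that no prior produces it, as soon as $n\ge2$. We then show that sequences of priors fail too, because the risk can be lowered by a fixed amount at every covariance matrix. Last, we construct a prior that matches this amount up to a dimension-free factor, and exactly in the limit of large ensembles.

Several of our tools are classical. The connection between Bayes estimators and gradient fields is central to Brown [4]. For MAP estimators we use cyclic monotonicity [18]; see [11] for an analogous characterization in penalized least squares. Improving an estimator through integration by parts and a differential inequality follows Stein, Haff [12], Berger [1] and Brown [5]. Risk comparisons at order $n^{-2}$ appear in [10]. Our prior is a scale-free modification of the QC prior, with an added quadratic correction.

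Section 2 reviews the estimators and defines the regret. Section 3 describes the results, and Section 4 works through an example. Section 5 contains the formal statements and proofs. Section 6 concludes.

Throughout, $|A|$ is the determinant of a matrix, $\|A\|_{\rm F}$ is its Frobenius norm, $\circ$ is the entrywise product, and $\preceq$ is the positive semidefinite order. For a vector, $|a|$ is the Euclidean norm. We write $A_e=A_{ij}$ when $A$ is symmetric and $e=\{i,j\}$ is a pair of distinct indices. We assume $d\ge2$.

## 2. A short review of estimators and risk

Let $X\in\mathbb R^{d\times n}$ have independent $\mathcal N(0,\Sigma)$ columns, and let $p(X|\Sigma)$ be its density. Set
$$K=\Sigma^{-1},\qquad S=\tfrac1nXX^T,\qquad D=\operatorname{diag}(S_{ii}^{1/2}),\qquad R=D^{-1}SD^{-1}.$$
We work on the set $\mathcal U$ of data matrices with no zero row, which has full measure.

### 2.1. Schur product estimators

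Fix a positive definite localization matrix $L$, with smallest eigenvalue $\lambda$ and largest eigenvalue $\Lambda$. The Schur product estimator is
$$\hat\Sigma^{\rm Schur}=S\circ L=DTD,\qquad T=R\circ L.$$
The Schur product theorem, applied to $L-\lambda I$ and $\Lambda I-L$, gives
$$\lambda I\preceq T\preceq\Lambda I. \tag{2.1}$$

### 2.2. Gain and regret

We measure error by Stein's loss [14],
$$\ell(\hat\Sigma,\Sigma)=\operatorname{tr}(K\hat\Sigma)-\log|K\hat\Sigma|-d .$$
The gain of a competing estimator, and the best gain that can be guaranteed, are
$$\operatorname{Gain}(\hat\Sigma,\Sigma)=\mathbb E_\Sigma\bigl[\ell(\hat\Sigma^{\rm Schur},\Sigma)-\ell(\hat\Sigma,\Sigma)\bigr],\qquad \Gamma_n=\sup_{\hat\Sigma}\inf_\Sigma\operatorname{Gain}(\hat\Sigma,\Sigma).$$
The gain is concave in $\hat\Sigma$.

Let $\pi$ be a proper prior under which $\hat\Sigma^{\rm Schur}$ has finite average risk. The Bayes estimator is $\hat\Sigma^\pi=\mathbb E[K|X]^{-1}$. Using the Schur product in its place incurs the regret
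$$\operatorname{Reg}_n(\pi)=\int\operatorname{Gain}(\hat\Sigma^\pi,\Sigma)\,d\pi=\mathbb E\,\ell(\hat\Sigma^{\rm Schur},\hat\Sigma^\pi). \tag{2.2}$$
The second equality follows by conditioning on $X$. It shows that
$$\bar\Gamma_n=\inf_\pi\operatorname{Reg}_n(\pi)$$
is the average divergence from the nearest Bayes estimator. Since $\hat\Sigma^\pi$ maximizes the average gain, $\Gamma_n\le\bar\Gamma_n$.

## 3. The distance from Bayesian estimation

### 3.1. No prior yields a Schur product

Suppose $L$ is not diagonal and $n\ge2$. Theorem 5.4 shows that, for any prior, the Schur product estimator almost surely differs from the MAP estimator and from $\mathbb E[K|X]^{-1}$. It is not the posterior mean for a proper prior either, and $\Gamma_n>0$.

Some restriction on $n$ is necessary, both here and in [20, Proposition 5.1]. For $n=1$, localization with the Laplacian kernel is the MAP estimator of a smooth, positive, proper prior (Proposition 5.5).

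### 3.2. The size of the gap

Now suppose that $L\ne I$ has unit diagonal and nonnegative entries. Its off-diagonal entries are then less than one. Choose $M\ge1$ such that
$$\max_i\sum_{j\ne i}\sigma_{ij}\le M,\qquad \sigma_{ij}=\Bigl(\frac{L_{ij}}{1-L_{ij}}\Bigr)^{1/2}. \tag{3.1}$$
For a Gaussian, Laplacian or Gaspari–Cohn kernel with a fixed length scale on a regular lattice, $M$ can be chosen independently of $d$.

For distinct $i,j,k$, define the weighted average
$$t_{ijk}=\frac{(1-L_{ij})L_{ik}L_{jk}+(1-L_{ik})L_{ij}L_{jk}+(1-L_{jk})L_{ij}L_{ik}}{3-L_{ij}-L_{ik}-L_{jk}},$$
and set
$$\kappa(L)=\frac12\sum_i\Bigl(\sum_{j\ne i}L_{ij}\Bigr)^2+\sum_{i\ne j}L_{ij}^2+\sum_{i<j}\sum_{k\ne i,j}\frac{(L_{ik}L_{jk}-t_{ijk})^2}{(1-L_{ik})(1-L_{jk})}. \tag{3.2}$$

Our main result, proved in Theorems 5.6–5.8, is that for all $n\ge1$ and $d\ge2$,
$$\frac{\|L-I\|_{\rm F}^4}{4(\Lambda/\lambda-1)^2\,d\,n^2}\ \le\ \Gamma_n\ \le\ \bar\Gamma_n\ \le\ \frac{\kappa(L)}{n^2}+\frac{C_M\lambda^{-1/8}\,d}{n^{5/2}}. \tag{3.3}$$
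Here $C_M$ depends only on $M$, and $\kappa(L)\le C_Md$. Moreover, for fixed $L$,
$$\lim_{n\to\infty}n^2\,\Gamma_n=\lim_{n\to\infty}n^2\,\bar\Gamma_n=\kappa(L). \tag{3.4}$$

### 3.3. The estimator and the prior behind the bounds

The lower bound in (3.3) comes from replacing $L$ by $(1-\epsilon)L+\epsilon\lambda I$, with an explicit $\epsilon$ of order $1/n$. This change preserves sparsity and needs no information about $\Sigma$.

The upper bound comes from a prior under which the conditional correlations are approximately independent Gaussians with variances $\sigma_{ij}^2/n$. These variances are suggested by the relation between the QC penalty and the localization matrix in [20, eq. (3.13)]. To reach the optimal constant, we add one quadratic correction for each triangle of variables.

## 4. Illustration with the Laplacian kernel

Let $L_{ij}=q^{|i-j|}$ with $0<q<1$. The inverse $L^{-1}$ is tridiagonal, with off-diagonal entries $-q/(1-q^2)$. Its row sums are $1/(1+q)$ in the first and last rows and $(1-q)/(1+q)$ in the others.

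The absolute row sums of $L$ and $L^{-1}$ show that $\Lambda$ and $1/\lambda$ are at most $(1+q)/(1-q)$. Also $\|L-I\|_{\rm F}^2\ge dq^2$, and $M$ depends only on $q$. Hence (3.3) gives
$$\frac{q^2(1-q)^4}{64}\,\frac d{n^2}\le\Gamma_n\le\bar\Gamma_n\le C_q\,\frac d{n^2}\qquad\text{for all }n\ge1,\ d\ge2.$$
This includes the regime $n\ll d$. When $d=2$, formula (3.4) gives $n^2\Gamma_n\to3q^2$.

## 5. Properties of the Schur product estimator

We begin with three lemmas. We then prove the impossibility theorem, followed by (3.3) and (3.4).

### 5.1. Auxiliary results

**Lemma 5.1.** *Let $n\ge2$ and $a\in\mathbb R^d$. If the diagonal of $(S\circ L)^{-1}\operatorname{diag}(a)S$ is constant on $\mathcal U$, then $L_{ij}a_j=0$ for all $i\ne j$.*

*Proof.* Call the constant diagonal $w$. Given an index set $J$, let the rows of $X$ in $J$ equal one unit vector, and let the remaining rows equal an orthogonal unit vector. Then $S$ is block diagonal, and every entry within a block equals $1/n$. The block indexed by $J$ gives $L_{JJ}w_J=a_J$.

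Singletons give $w_j=a_j/L_{jj}$. The set $J=\{i,j\}$ then gives $L_{ij}w_j=0$. ∎

**Lemma 5.2.** *Let $\phi(\Sigma)=\operatorname{tr}(K\circ\Sigma)-d$.*

(a) *(Fiedler [7]) $K\circ\Sigma\succeq I$.*

(b) *For $0\le\epsilon\le\frac12$,*
$$\operatorname{Gain}((1-\epsilon)\hat\Sigma^{\rm Schur},\Sigma)\ge\epsilon\,(\lambda\phi(\Sigma)+\operatorname{tr}L-d)-\epsilon^2d.$$

(c) *For $i\ne j$, $\mathbb E_\Sigma R_{ij}^2\ge1/n$. If $n\ge4$, then also $\mathbb E_\Sigma R_{ij}^2\le(1+n\phi(\Sigma))/(n-3)$.*

*Proof.* (a) The matrices $\begin{pmatrix}\Sigma&I\\I&K\end{pmatrix}$ and $\begin{pmatrix}K&I\\I&\Sigma\end{pmatrix}$ are positive semidefinite, and so is their Schur product. Evaluate its quadratic form at $(x,-x)$.

(b) The gain equals $\epsilon\operatorname{tr}(L(K\circ\Sigma))+d\log(1-\epsilon)$. By (a), the trace is at least $\operatorname{tr}L+\lambda\phi$. Now use
$$\log(1-x)\ge-x-x^2,\qquad |x|\le\tfrac12. \tag{5.1}$$

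(c) Let $\rho$ be the true correlation of variables $i$ and $j$. Given row $i$, the variable $R_{ij}^2$ has the law of $Z^2/(Z^2+\chi^2_{n-1})$, where $Z\sim\mathcal N(\nu,1)$ is independent of the chi-square variable. The mean $\nu$ depends on row $i$ and satisfies $\mathbb E\nu^2=n\rho^2/(1-\rho^2)$.

The ratio is stochastically smallest at $\nu=0$, where its mean is $1/n$. It is also at most $Z^2/\chi^2_{n-1}$, whose mean is $(1+\mathbb E\nu^2)/(n-3)$.

Finally, $1/K_{ii}$ is the variance of variable $i$ given all the others, so $1/K_{ii}\le(1-\rho^2)\Sigma_{ii}$. Hence $\rho^2/(1-\rho^2)\le K_{ii}\Sigma_{ii}-1\le\phi$. ∎

The next lemma is a form of the Stein–Haff identity [12] in correlation coordinates.

**Lemma 5.3.** *Let $A(R)$ be diagonal, bounded and measurable, and let $V(R)$ be symmetric with zero diagonal. Assume that either $V=0$, or $n\ge d$ and $V$ is smooth and compactly supported in the positive definite correlation matrices. Suppose $G=V+\frac12(AR+RA)$ has operator norm at most $\lambda/2$. Then the gain of $D(T+G)D$ is*
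$$\mathbb E_\Sigma\Bigl[\log|I+T^{-1}G|-\operatorname{tr}A-\frac2n\sum_e\frac{\partial V_e}{\partial R_e}-\frac{n-d-1}{n}\operatorname{tr}(R^{-1}V)\Bigr]. \tag{5.2}$$

*Proof.* By definition, the gain is the mean of
$$\log|I+T^{-1}G|-\sum_iA_{ii}(KS)_{ii}-\operatorname{tr}(DKDV).$$
The law of $R$ is unchanged when variable $i$ is rescaled, and the score for the logarithm of this scale is $n((KS)_{ii}-1)$. Differentiating $\mathbb E_\Sigma A_{ii}$ with respect to the scale gives $\mathbb E_\Sigma[A_{ii}(KS)_{ii}]=\mathbb E_\Sigma A_{ii}$.

For $n\ge d$, the Wishart density shows that the density of $R$ given $D$ is proportional to
$$|R|^{(n-d-1)/2}\exp\bigl(-\tfrac n2\operatorname{tr}(DKDR)\bigr).$$
The divergence of $V$ times this density integrates to zero. This gives the last two terms of (5.2). ∎

### 5.2. Arbitrary priors and small ensembles

**Theorem 5.4.** *Let $n\ge2$, and let $L$ be positive definite and not diagonal.*

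(a) *Let $p$ be any nonnegative function on the positive definite cone, not identically zero. The set of $X$ for which $S\circ L$ maximizes $p(\Sigma)p(X|\Sigma)$ has Lebesgue measure zero.*

(b) *For any proper or improper prior measure, the set of $X$ at which the posterior is proper and $\mathbb E[K|X]=(S\circ L)^{-1}$ has measure zero.*

(c) *No proper prior satisfies $\mathbb E[\Sigma|X]=S\circ L$ almost everywhere.*

(d) $\Gamma_n>0$.

Since $p$ is arbitrary, part (a) covers MAP estimation with respect to any reference measure.

*Proof.* **Parts (a) and (b).** Write $P(X)=(S\circ L)^{-1}$, and let $\mathcal X\subset\mathcal U$ be the set in question. Let $m(X)$ be the maximum of $p(\Sigma)p(X|\Sigma)$ in case (a), and the marginal density in case (b). In both cases $0<m<\infty$ on $\mathcal X$. For $X,Y\in\mathcal X$,
$$\log m(Y)-\log m(X)\ge-\tfrac n2\operatorname{tr}\bigl[P(X)(S(Y)-S(X))\bigr].$$
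In case (a), this follows by evaluating the objective for $Y$ at the maximizer for $X$. In case (b), it is Jensen's inequality under the posterior given $X$.

Summing around a cycle $X_1,\dots,X_N,X_{N+1}=X_1$ gives
$$\sum_k\operatorname{tr}\bigl[P(X_k)(S(X_{k+1})-S(X_k))\bigr]\ge0. \tag{5.3}$$
By continuity, (5.3) holds on the closure $\bar{\mathcal X}$ in $\mathcal U$.

Suppose $\bar{\mathcal X}$ has positive measure, and let $X$ be one of its Lebesgue density points. Using derivatives at $X$, define
$$\beta(H,H')=\operatorname{tr}\bigl(dP[H]\,dS[H']\bigr).$$
For any cycle of directions $H_k$, there are points $X_k=X+\epsilon H_k+o(\epsilon)$ in $\bar{\mathcal X}$. Subtracting $P(X)$ from each $P(X_k)$ leaves (5.3) unchanged. Dividing by $\epsilon^2$ and letting $\epsilon\to0$ therefore gives $\sum_k\beta(H_k,H_{k+1}-H_k)\ge0$.

Choose $H_k=\cos(2\pi k/N)H\pm\sin(2\pi k/N)H'$ and let $N\to\infty$. We obtain $\pm[\beta(H,H')-\beta(H',H)]\ge0$, so $\beta$ is symmetric.

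Let $E_i$ be the projection onto coordinate $i$, and take $H=E_iX$. Then $dS[H]=E_iS+SE_i$ and $dP[H]=-E_iP-PE_i$. The symmetry of $\beta$ becomes
$$\bigl(P\,dS[H']+dP[H']\,S\bigr)_{ii}=0\qquad\text{for all }H'.$$
Thus the rational function $(PS)_{ii}$ has zero gradient on a set of positive measure, and it must be constant. Lemma 5.1 with $a=(1,\dots,1)$ now forces $L$ to be diagonal, a contradiction.

**Part (c).** Suppose such a prior exists, with marginal density $m>0$. The likelihood satisfies
$$\sum_j\partial_{X_{jk}}\bigl(\Sigma_{ij}\,p(X|\Sigma)\bigr)=-X_{ik}\,p(X|\Sigma).$$
Integrate against the prior and a test function on $\mathcal U$. Fubini's theorem applies because $|\Sigma_{ij}|\le\operatorname{tr}\Sigma$ and $m\operatorname{tr}(S\circ L)$ is locally integrable. In the sense of distributions,
$$\sum_j\partial_{X_{jk}}(L_{ij}S_{ij}m)=-X_{ik}m.$$
By the product rule, this says that $\nabla m=-mF$, where
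$$F=P\operatorname{diag}(a)X,\qquad a_i=1+\frac1n\Bigl(L_{ii}+\sum_jL_{ij}\Bigr).$$
Mixed distributional derivatives commute and $m>0$. Hence the smooth field $F$ has a symmetric Jacobian.

Rescaling row $i$ gives $dF[E_iX]=-E_iF$. The derivative of $(FX^T)_{ii}$ in a direction $H$ is therefore
$$dF[H]\cdot E_iX+F\cdot E_iH=\bigl(dF[E_iX]+E_iF\bigr)\cdot H=0,$$
where the dot is the Frobenius inner product.

Let $J\neq\emptyset$ index the columns of $L$ that have a nonzero off-diagonal entry. Lemma 5.1 gives $a_j=0$ for $j\in J$. This is impossible, because
$$\sum_{j\in J}a_j=\#J+\frac1n\Bigl(\operatorname{tr}L_{JJ}+\sum_{i,j\in J}L_{ij}\Bigr)>0.$$

**Part (d).** Let $\eta_i=(T^{-1}R)_{ii}-1=(PS)_{ii}-1$. The vector $\eta$ is bounded and continuous on $\mathcal U$, and by Lemma 5.1 it is not identically zero.

Apply Lemma 5.3 with $V=0$ and $A=\epsilon\operatorname{diag}(\eta)$. By (2.1) and (5.1), the integrand is at least $(\epsilon-C\epsilon^2)|\eta|^2$ for small $\epsilon$, where $C$ depends only on $L$. We thus obtain an estimator $\hat\Sigma_1$ with gain at least $\frac\epsilon2\mathbb E_\Sigma|\eta|^2$.

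This lower bound is positive and continuous, and it depends only on the correlation matrix of $\Sigma$. The correlation matrices with $\phi\le4d/\lambda$ form a compact subset of the positive definite cone. Hence the bound is at least some $c>0$ whenever $\phi\le4d/\lambda$.

By Lemma 5.2(b), $\hat\Sigma_2=\frac12\hat\Sigma^{\rm Schur}$ has gain at least $\lambda\phi/2-d$. By concavity, $(1-\alpha)\hat\Sigma_1+\alpha\hat\Sigma_2$ has gain at least
$$\min\{(1-\alpha)c-\alpha d,\ \alpha d\}$$
at every $\Sigma$. This is positive for small $\alpha>0$. ∎

Diagonal matrices $L$ must be excluded from (a). For them, $S\circ L$ is the MAP estimator for the function $p=\prod_i\Sigma_{ii}^{n(1-1/L_{ii})/2}$ supported on diagonal matrices. If $p$ is smooth, however, (a) holds for diagonal $L$ too. Indeed, the stationarity equation then expresses $S_{12}$ as a measurable function of the diagonal of $S$, which is a null event for $n\ge2$.

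**Proposition 5.5.** *Let $n=1$ and $L_{ij}=q^{|i-j|}$ with $0<q<1$. There is a smooth, positive, proper prior whose unique MAP estimator is $xx^T\circ L$ for every $x\in\mathcal U$.*

*Proof.* Let $w_i>0$ be the row sums of $L^{-1}$ from Section 4. Define
$$\Psi(K,x)=\tfrac12x^TKx-\sum_iw_i\log|x_i|,\qquad p_0(\Sigma)=|\Sigma|^{1/2}\exp\Bigl(\min_x\Psi(K,x)\Bigr).$$
On each orthant, $\Psi(K,\cdot)$ has a unique nondegenerate minimum, whose value is smooth in $K$. Thus $p_0$ is continuous and positive. By construction,
$$p_0(\Sigma)\,p(x|\Sigma)\le(2\pi)^{-d/2}\prod_i|x_i|^{-w_i}, \tag{5.4}$$
with equality exactly when $x$ minimizes $\Psi(K,\cdot)$.

Consider the relatively closed null set $\mathcal M=\{yy^T\circ L:y\in\mathcal U\}$. For $\Sigma=yy^T\circ L$ and $u_i=x_i/y_i$,
$$\Psi=\sum_iw_i\bigl(\tfrac12u_i^2-\log|u_i|\bigr)+\frac q{2(1-q^2)}\sum_{i<d}(u_{i+1}-u_i)^2-\sum_iw_i\log|y_i|.$$
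The only minimizers are $x=\pm y$. Opposite orthants always have equal minima, so $p_0$ is smooth near $\mathcal M$.

Since $\mathcal M$ is null, it has an open neighborhood on which $p_0$ is smooth and integrable. Choose a smooth function $0\le\chi\le1$, supported in this neighborhood, with $\{\chi=1\}=\mathcal M$. Choose also a smooth integrable function $0<p_1<p_0$.

Then $p=\chi p_0+(1-\chi)p_1$ is smooth, positive and integrable. It satisfies $p\le p_0$, with equality exactly on $\mathcal M$. With $p$ in place of $p_0$, the bound (5.4) is attained exactly at $\Sigma=xx^T\circ L$. Normalizing $p$ completes the proof. ∎

### 5.3. An explicit uniform improvement

**Theorem 5.6.** *Let $L\ne I$ be positive definite with unit diagonal, and let $n\ge1$. Set*
$$\epsilon=\frac{\lambda\Lambda\|L-I\|_{\rm F}^2}{2(\Lambda-\lambda)^2\,dn},\qquad L'=(1-\epsilon)L+\epsilon\lambda I.$$
*Then $L'$ is positive definite, and for every $\Sigma$,*
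$$\operatorname{Gain}(S\circ L',\Sigma)\ge\frac{\|L-I\|_{\rm F}^4}{4(\Lambda/\lambda-1)^2\,dn^2}.$$

*Proof.* We have $\lambda<1<\Lambda$. The inequality $\operatorname{tr}[(\Lambda I-L)(L-\lambda I)]\ge0$ gives $\|L-I\|_{\rm F}^2\le d(\Lambda-1)(1-\lambda)$. Both $\Lambda-1$ and $\Lambda(1-\lambda)$ are at most $\Lambda-\lambda$. Hence $\epsilon\le\lambda/(2n)\le\frac12$, and $L'$ is positive definite.

Let $\tau_1,\dots,\tau_d\in[\lambda,\Lambda]$ be the eigenvalues of $T$. Since $R\circ L'=(1-\epsilon)T+\epsilon\lambda I$, the gain equals
$$\epsilon\operatorname{tr}\bigl[(L-\lambda I)(K\circ\Sigma)\bigr]+\mathbb E_\Sigma\sum_k\log\bigl(1-\epsilon(1-\lambda/\tau_k)\bigr).$$
By Lemma 5.2(a), the trace is at least $(1-\lambda)d$. Applying (5.1) gives
$$\operatorname{Gain}\ge\epsilon\lambda\,\mathbb E_\Sigma\sum_k(\tau_k^{-1}-1)-\epsilon^2(1-\lambda/\Lambda)^2d.$$
Because $\sum_k\tau_k=d$,
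$$\sum_k(\tau_k^{-1}-1)=\sum_k\frac{(\tau_k-1)^2}{\tau_k}\ge\frac1\Lambda\sum_{i\ne j}L_{ij}^2R_{ij}^2 .$$
Lemma 5.2(c) now yields
$$\operatorname{Gain}\ge\frac{\epsilon\lambda\|L-I\|_{\rm F}^2}{\Lambda n}-\epsilon^2(1-\lambda/\Lambda)^2d.$$
Substituting the value of $\epsilon$ proves the claim. ∎

### 5.4. A nearly optimal prior

From now on, $L$ has unit diagonal and nonnegative entries, and $h=n^{-1/2}$. In a formula for an off-diagonal entry $ij$, sums over $k$ exclude $i$ and $j$.

Let $\gamma$ be the law of independent variables $z_e\sim\mathcal N(0,(1-L_e)^{-1})$, indexed by pairs. Define
$$a_i^*(z)=\sum_{j\ne i}L_{ij}(1-L_{ij})z_{ij}^2,\qquad v^*_{ij}(z)=\sum_k(L_{ik}L_{jk}-t_{ijk})z_{ik}z_{jk}.$$
We regard $v^*$ as a vector indexed by unordered pairs. The second and fourth Gaussian moments give
$$\kappa(L)=\int\Bigl(\tfrac12|a^*|^2+|v^*|^2\Bigr)\,d\gamma. \tag{5.5}$$

To construct the prior, take independent $g_e\sim\mathcal N(0,1)$ and $u_i\sim\mathcal N(0,n)$. With $\delta=1/(4M^2)$, put
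$$\theta_e=\sigma_e\delta\sin(hg_e/\delta),\qquad c_{ij,k}=\frac{\sigma_{ij}^2}3-\frac1{3-L_{ij}-L_{ik}-L_{jk}},$$
$$B_{ii}=0,\qquad B_{ij}=\theta_{ij}+\sum_kc_{ij,k}\,\theta_{ik}\theta_{jk}.$$
Since $(1-L_e)^{-1}=1+\sigma_e^2$, we have $|c_{ij,k}|\le(1+M^2)/3$. The absolute row sums of $B$ are therefore at most $\frac12$. Let $\pi_n$ be the law of
$$\Sigma=U(I-B)^{-1}U,\qquad U=\operatorname{diag}(\exp u_i).$$
By scale invariance, the risk of $\hat\Sigma^{\rm Schur}$ is bounded over these matrices.

**Theorem 5.7.** *Under (3.1), $\kappa(L)\le C_Md$, and for all $n\ge1$,*
$$\operatorname{Reg}_n(\pi_n)\le\frac{\kappa(L)}{n^2}+\frac{C_M\lambda^{-1/8}d}{n^{5/2}}.$$

*Proof.* All random variables are taken under the joint law of $(g,u,X)$. We write $\langle Z\rangle=\mathbb E[Z|X]$.

We write $Z=O(s)$ if $\|Z\|_{L^r}\le C_{r,M}\,s$ for every finite $r\geq 1$. Such bounds are preserved by conditioning, and they multiply by Hölder's inequality. For a matrix, $A=\mathbf O(s)$ means
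$$\max_i\sum_j\|A_{ij}\|_{L^r}\le C_{r,M}\,s\qquad\text{for every finite }r\geq 1.$$
These bounds multiply under matrix products, and they imply $|\mathbb E\operatorname{tr}A|\le C_Mds$. No constant depends on $n$ or $d$.

*Step 1: prior estimates.* Put
$$\Sigma^0=(I-B)^{-1},\qquad S^0=U^{-1}SU^{-1},\qquad N=S^0-\Sigma^0,\qquad y_i=S^0_{ii}-1.$$
The weights $\omega_{ij}=\sigma_{ij}+\sum_k\sigma_{ik}\sigma_{jk}$ have row sums at most $M+M^2$. We also use $L_e\le\sigma_e\le M$. From the definitions,
$$\theta_e=h\sigma_eg_e+O(\sigma_eh^3),\qquad B_e=\theta_e+O(\omega_eh^2).$$
We have $\frac23I\preceq\Sigma^0\preceq2I$ and $\Sigma^0=I+B+B^2+B^3\Sigma^0$. Consequently $\Sigma^0_{ii}=1+O(h^2)$, and for $i\ne j$,
$$\Sigma^0_{ij}=\theta_{ij}+\sum_k(1+c_{ij,k})\theta_{ik}\theta_{jk}+O(h^3). \tag{5.6}$$
Given $(g,u)$, each entry of $N$ is an average of $n$ independent centered variables with bounded moments. Thus each entry of $N$ is $O(h)$, and $y_i=O(h)$.

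The inequality $|\sqrt{1+y}-1-y/2|\le y^2/2$ for $y\ge-1$ gives
$$s_{ij}:=(S^0_{ii}S^0_{jj})^{1/2}=1+\tfrac12(y_i+y_j)+O(h^2).$$
Since $S^0_e=s_eR_e$ and $|R_e|\le1$, we get first $R_e=O(h)$, and then
$$S^0_e=R_e+O(h^2),\qquad N_e=R_e-\theta_e+O(h^2). \tag{5.7}$$

*Step 2: posterior identities.* Up to a constant, the joint log density is
$$\mathcal L=\tfrac n2\log|I-B|-\tfrac n2\operatorname{tr}[(I-B)S^0]-n\sum_iu_i-\frac{|u|^2}{2n}-\frac{|g|^2}2.$$
Its derivatives in $(g,u)$ have finite moments. Integration by parts therefore gives $\langle\varphi\,\partial\mathcal L\rangle=0$ almost surely, for any bounded $\varphi(g,u)$ that does not depend on the differentiated variable.

For the scale variables,
$$n^{-1}\partial_{u_i}\mathcal L=y_i-\sum_jB_{ij}S^0_{ij}-u_i/n^2,$$
and $u_i/n^2=O(h^3)$. Taking $\varphi=1$ and $\varphi=B_e$ yields
$$\langle y_i\rangle=\sum_j\langle B_{ij}S^0_{ij}\rangle+O(h^3)=O(h^2),\qquad\langle B_ey_i\rangle=O(\omega_eh^3). \tag{5.8}$$
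In particular,
$$\langle S^0_e\rangle=R_e\langle s_e\rangle=R_e+O(h^3),\qquad\langle s_eB_e\rangle=\langle B_e\rangle+O(\omega_eh^3). \tag{5.9}$$

For $e=\{i,j\}$, put $\xi_e=(1-L_e)h\sigma_e\,\partial_{g_e}\mathcal L$. The derivative of the log likelihood with respect to an off-diagonal entry $B_f$ is $nN_f$. The chain rule gives
$$\xi_e=L_e\cos(hg_e/\delta)\Bigl[N_e+\sum_k\bigl(c_{ik,j}\theta_{jk}N_{ik}+c_{jk,i}\theta_{ik}N_{jk}\bigr)\Bigr]-(1-L_e)h\sigma_eg_e.$$
The cosine is $1+O(h^2)$, so (5.6) gives
$$\xi_e=L_eS^0_e-\theta_e+L_e\sum_k\Bigl[c_{ik,j}\theta_{jk}N_{ik}+c_{jk,i}\theta_{ik}N_{jk}-(1+c_{ij,k})\theta_{ik}\theta_{jk}\Bigr]+O(\sigma_eh^3). \tag{5.10}$$
To leading order, $\xi_e=L_eR_e-\theta_e+O(\sigma_eh^2)$.

For $f\ne e$, we have $\langle\xi_e\rangle=\langle\theta_f\xi_e\rangle=0$. Together with (5.7), these identities give in turn
$$\begin{aligned}
\langle\theta_e\rangle&=L_eR_e+O(\sigma_eh^2),\\
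\langle\theta_e\theta_f\rangle&=L_eL_fR_eR_f+O(\sigma_e\sigma_fh^3),\\
\langle\theta_eN_f\rangle&=L_e(1-L_f)R_eR_f+O(\sigma_eh^3).
\end{aligned}$$
Now take the posterior mean of (5.10), substitute these formulas and (5.9), and solve for $\langle\theta_e\rangle$. The errors can be summed over $k$ by (3.1). Adding $\sum_kc_{ij,k}\langle\theta_{ik}\theta_{jk}\rangle$ gives $\langle B_{ij}\rangle$, in which the coefficient of $R_{ik}R_{jk}$ is
$$c_{ij,k}(1-L_{ij})L_{ik}L_{jk}+c_{ik,j}(1-L_{ik})L_{ij}L_{jk}+c_{jk,i}(1-L_{jk})L_{ij}L_{ik}-L_{ij}L_{ik}L_{jk}.$$
By the choice of $c$, this equals $-t_{ijk}$. Therefore
$$\langle B_{ij}\rangle=L_{ij}R_{ij}-\sum_kt_{ijk}R_{ik}R_{jk}+O(\omega_{ij}h^3). \tag{5.11}$$
Since $t_{ijk}$ is an average of three products, $\sum_kt_{ijk}\le C_M\omega_{ij}$.

*Step 3: the Bayes estimator.* Let $Q=D\langle K\rangle D$. Then $Q_{ii}=1+\langle y_i\rangle$ and $Q_e=-\langle s_eB_e\rangle$. Equations (5.7)–(5.9) and (5.11) give
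$$Q_{ii}=1+\sum_{j\ne i}L_{ij}R_{ij}^2+O(h^3),\qquad Q_{ij}=-L_{ij}R_{ij}+\sum_kt_{ijk}R_{ik}R_{jk}+O(\omega_{ij}h^3).$$
Let $Y=T-I=\mathbf O(h)$. Define the symmetric matrix $\Delta=\mathbf O(h^2)$ by $\Delta_{ii}=a_i^*(R)$ and $\Delta_e=-v_e^*(R)$. Then $Q=I-Y+Y^2+\Delta+\mathbf O(h^3)$, and hence
$$QT-I=\Delta+\mathbf O(h^3). \tag{5.12}$$

*Step 4: the leading term.* By (5.7), $R_e/h=\sigma_eg_e+N_e/h+O(h)$. Given $(g,u)$, the variables $N_e/h$ are centered, and their third and fourth joint cumulants are $O(h)$. For $e=\{i,j\}$ and $f=\{k,l\}$, their covariance is
$$\Sigma^0_{ik}\Sigma^0_{jl}+\Sigma^0_{il}\Sigma^0_{jk}=\mathbf 1_{e=f}+O(h).$$
Since $1+\sigma_e^2=(1-L_e)^{-1}$, each fourth mixed moment of the variables $R_e/h$ differs from the corresponding moment of $\gamma$ by at most $C_Mh$.

The polynomial $\frac12|a^*|^2+|v^*|^2$ is homogeneous of degree four. The absolute values of its coefficients sum to at most $C_M(d+\sum_e\omega_e^2)$, which is at most a constant depending on $M$ times $d$. Thus (5.5) gives $\kappa(L)\le C_Md$, and (5.12) gives
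$$\Bigl|\tfrac12\mathbb E\operatorname{tr}[(QT-I)^2]-\kappa(L)h^4\Bigr|\le C_Mdh^5. \tag{5.13}$$

*Step 5: the remainder.* Let $\mu_k>0$ be the eigenvalues of $QT$. By (2.2), the regret is $\mathbb E\sum_k(\mu_k-1-\log\mu_k)$. There is an absolute constant $C$ such that, for all $\mu>0$,
$$\mu-1-\log\mu\le\tfrac12(\mu-1)^2+C|\mu-1|^3\mu^{-1/8}.$$
The quadratic terms are covered by (5.13). For the others, (5.12) gives
$$\mathbb E\sum_k(\mu_k-1)^6=\mathbb E\operatorname{tr}[(QT-I)^6]\le C_Mdh^{12}.$$
Since $I-B\succeq\frac12I$, we have $Q\succeq\frac12\operatorname{diag}\langle S^0_{ii}\rangle$. Together with $T\succeq\lambda I$ and Jensen's inequality, this gives
$$\mathbb E\sum_k\mu_k^{-1/4}\le(2/\lambda)^{1/4}\sum_i\mathbb E(S^0_{ii})^{-1/4}\le C\lambda^{-1/4}d.$$
The last step uses $\Sigma^0_{ii}\ge\frac23$ and $\sup_{n\ge1}\mathbb E(\chi_n^2/n)^{-1/4}<\infty$. By Cauchy–Schwarz, the remaining terms total at most $C_M\lambda^{-1/8}dh^6$. Since $h\le1$ and $\lambda\le1$, the theorem follows. ∎

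### 5.5. The exact constant

**Theorem 5.8.** *Fix a positive definite $L\ne I$ with unit diagonal and nonnegative entries. Then $n^2\Gamma_n$ and $n^2\bar\Gamma_n$ both converge to $\kappa(L)$.*

*Proof.* By Theorem 5.7, it suffices to show that $\liminf n^2\Gamma_n\ge\kappa'$ for each $0<\kappa'<\kappa(L)$. We first find a perturbation with this gain on average under $\gamma$. We then make the gain uniform in $\Sigma$. In this proof, $O(\cdot)$ denotes a deterministic bound that is uniform in $n$, $X$ and $\Sigma$.

*Step 1: expansion of the gain.* Put $z_e=R_e/h$. Define the commuting operators $\mathcal D_e=\partial_{z_e}-(1-L_e)z_e$, and write $\operatorname{div}_\gamma v=\sum_e\mathcal D_ev_e$.

Let $a,v,w$ be smooth, compactly supported functions of $z$, with $\operatorname{div}_\gamma v=0$. Here $a$ is indexed by variables, and $v,w$ are indexed by pairs. For large $n$, Lemma 5.3 applies to
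$$A=-h^2\operatorname{diag}(a),\qquad V_e=h^2v_e+h^3w_e.$$
The integrand in (5.2) vanishes outside a fixed compact set of $z$. On that set,
$$\begin{aligned}
\log|I+T^{-1}G|&=\operatorname{tr}(T^{-1}G)-h^4\bigl(\tfrac12|a|^2+|v|^2\bigr)+O(h^5),\\
(T^{-1}R)_{ii}-1&=-h^2a_i^*(z)+O(h^3),\\
\Bigl(T^{-1}-\frac{n-d-1}nR^{-1}\Bigr)_e&=h(1-L_e)z_e+h^2b_e(z)+O(h^3),
\end{aligned}$$
where $b_{ij}=\sum_k(L_{ik}L_{jk}-1)z_{ik}z_{jk}$.

Substitute these into (5.2), noting that $\frac2n\partial_{R_e}=2h\,\partial_{z_e}$. The term of order $h^3$ is $-2h^3\operatorname{div}_\gamma v=0$. What remains is
$$n^2\operatorname{Gain}=\mathbb E_\Sigma\bigl[\Phi(z)-2\operatorname{div}_\gamma w(z)\bigr]+O(h), \tag{5.14}$$
where
$$\Phi=a\cdot a^*-\tfrac12|a|^2+2v\cdot b-|v|^2.$$

*Step 2: choice of $a$ and $v$.* Consider a triangle $\{i,j,k\}$ with sides $e,f,f'$, and write $t=t_{ijk}$. Define $m,y\in\mathbb R^3$ by $m_e=1-L_e$ and $y_e=L_fL_{f'}-t$, and likewise for the other two sides. The definition of $t$ says that $m\cdot y=0$.

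For each ordered pair of distinct sides, set
$$\Omega_{ef}=\frac{m_ey_f-y_em_f}{|m|^2}\,z_{f'}.$$
Two distinct pairs lie in at most one triangle. Setting all other entries to zero therefore defines an antisymmetric array $\Omega$. The relation $m\cdot y=0$ gives
$$\mathcal D_f\Omega_{ef}+\mathcal D_{f'}\Omega_{ef'}=y_ez_fz_{f'}.$$
Summing over triangles shows that $v_e^*=\sum_f\mathcal D_f\Omega_{ef}$.

Let $0\le\chi\le1$ be smooth, compactly supported and equal to one on the unit ball. Write $\chi_r(z)=\chi(z/r)$, and take
$$a=\chi_ra^*,\qquad v_e=\sum_f\mathcal D_f(\chi_r\Omega_{ef}).$$
Antisymmetry gives $\operatorname{div}_\gamma v=0$. As $r\to\infty$, $(a,v)\to(a^*,v^*)$ in $L^2(\gamma)$. Moreover,
$$\int v^*\cdot(b-v^*)\,d\gamma=\sum_{\text{triangles}}\frac{(t-1)\,m\cdot y}{m_em_fm_{f'}}=0.$$
By (5.5), $\int\Phi\,d\gamma\to\kappa(L)$. Fix $r$ so that $\int\Phi\,d\gamma\ge\kappa'$.

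*Step 3: choice of $w$.* Fix $0<\alpha<1$. By Lemma 5.2(c), $\mathbb E_\Sigma|z|^2$ is bounded over all $n\ge4$ and all $\Sigma$ satisfying
$$n\phi(\Sigma)\le\frac{\kappa'}{\alpha\lambda}. \tag{5.15}$$
Markov's inequality then provides a radius $r'$, independent of $n$, with $\mathbb E_\Sigma\chi_{r'}(z)\ge1-\alpha$ under (5.15).

Put $c=\int\Phi\,d\gamma\big/\int\chi_{r'}\,d\gamma$, so that $c\ge\kappa'$. We use the compactly supported Poincaré lemma [3, §4]: a smooth, compactly supported function on Euclidean space with integral zero is the divergence of a smooth, compactly supported vector field.

Apply the lemma to $\Phi-c\chi_{r'}$ times the density of $\gamma$. Dividing the resulting field by twice this density gives $w$ with
$$\Phi-2\operatorname{div}_\gamma w=c\chi_{r'}.$$
By (5.14), the corresponding estimator $\hat\Sigma_1$ satisfies
$$n^2\operatorname{Gain}(\hat\Sigma_1,\Sigma)\ge\kappa'\,\mathbb E_\Sigma\chi_{r'}(z)-O(h).$$

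*Step 4: all covariance matrices.* Let
$$\hat\Sigma=(1-\alpha)\hat\Sigma_1+\alpha(1-1/n)\hat\Sigma^{\rm Schur}.$$
Concavity and Lemma 5.2(b) give
$$n^2\operatorname{Gain}(\hat\Sigma,\Sigma)\ge(1-\alpha)\kappa'\,\mathbb E_\Sigma\chi_{r'}(z)+\alpha\lambda n\phi(\Sigma)-\alpha d-O(h).$$
The first two terms are nonnegative. If (5.15) holds, the first is at least $(1-\alpha)^2\kappa'$. Otherwise, the second exceeds $\kappa'$. Hence
$$\liminf_{n\to\infty}n^2\Gamma_n\ge(1-\alpha)^2\kappa'-\alpha d.$$
Letting $\alpha\to0$ completes the proof. ∎

## 6. Conclusions

We have extended the impossibility theorem of Webber and Morzfeld to arbitrary priors and to every ensemble size $n\ge2$. We have also measured the failure. Under Stein's loss, the Schur product estimator stays a positive distance from all Bayes estimators. When $L$ has unit diagonal, a simple change of $L$ improves the risk at every covariance matrix.

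The same analysis gives partial support to NWP practice. For nonnegative, rapidly decaying, well-conditioned localization, one explicit prior on conditional correlations makes the regret only of order $n^{-2}$ per variable, however large the dimension.

The bounds (3.3) hold for all $n$ and $d$, but we have proved that $\kappa(L)$ is the optimal constant only for fixed $d$. The optimal constant when $d$ grows with $n$ remains open.
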